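\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{dfn}{Definition}
\newcommand{\n}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\e}{\varepsilon}
\newcommand{\ur}{u_\rho}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks

\title{\Large The Role of the Loss Exponent in Statistical Inverse Problems\\ on Banach Spaces: Exact Rates for Log-Concave Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}
Tikhonov regularization of a statistical inverse problem on a uniformly convex Banach space can be run with any $p$-th power loss, but its known convergence rate does not depend on $p$. We ask what is gained by treating $p$ as a second regularization parameter, and we answer this for every symmetric log-concave noise law. Under an entropy condition and a source condition, the best worst-case error over all exponents $p$ and parameters $\lambda$ is determined, up to constants, by the modulus of continuity of the square root of the tail function of the noise. A rule that does not know the noise law attains this error, and an oracle that knows the solution cannot choose $(p,\lambda)$ better. For uniform noise the gain over every fixed $p$ is a power of the sample size. We also find exactly how far the family can fall behind the minimax rate: by an explicit power of the logarithm of the sample size, which occurs for triangular noise.

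\medskip
\noindent\textbf{Keywords:} Inverse problem $\cdot$ Statistical learning $\cdot$ Banach space $\cdot$ Power loss $\cdot$ Log-concave noise

\section{Introduction}

A linear inverse problem asks for the solution of an equation
\[Au=g\]
whose operator has no continuous inverse. Since $g$ is known only up to noise, one usually minimizes the sum of a data misfit and a penalty. The theory then explains how the weight $\lambda$ of the penalty should vary with the quality of the data, while the misfit is kept fixed.

In the statistical version, $g$ is observed through $m$ noisy values at random points. Optimal rates for the squared loss in Hilbert spaces are due to Blanchard and M\"ucke \cite{BM}, and convex penalties on Banach spaces are treated in \cite{BBHR,RBHR}. Joseph and Rajan \cite{JR} (see also \cite{JR2}) allow any loss exponent $p>1$. On a $q$-uniformly convex space $B$ they study
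\begin{equation}\label{tik}
u_z^{p,\lambda}=\arg\min_{u\in B}\Big(\frac1m\sum_{i=1}^m|y_i-(Au)(x_i)|^p+\frac\lambda q\n u^q\Big)
\end{equation}
and obtain the rate $m^{-\beta/((2+s)(1+\beta(q-1)))}$, where $s$ is an entropy exponent and $\beta$ is the order of the approximation error. The exponent $p$ enters only the constant. This suggests a question. \emph{If $p$ is tuned together with $\lambda$, how accurate can the scheme \eqref{tik} be?}

We study symmetric noise, for which all exponents aim at the same solution, and give a two-sided answer for every log-concave law. The answer depends on the noise $\xi$ only through the modulus of continuity of $t\mapsto\sqrt{\Pb(|\xi|>t)}$. The reason is that a power loss draws its information from a single layer of the noise distribution, and $p$ selects the layer. An unrestricted estimator can combine all layers. We determine its rate too, and hence the exact cost of using only power losses.

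The idea of letting the exponent grow with the sample size is not new. Kao, Xu and Zhang \cite{KXZ} used it to estimate a location parameter under compactly supported noise. The closest earlier work is that of Compton and Schramm \cite{CS}. They show that, in finite-dimensional linear regression with symmetric log-concave errors, a form of $L^p$ regression with a data-dependent exponent nearly attains the Hellinger modulus. Their guiding observation is that one half-line captures the Hellinger distance between two translates up to a logarithm. It comes from \cite{CV,PJL}, and it also lies behind our Definition \ref{moduli}. For the location problem, Wang and Gao \cite{WG} attain the Hellinger modulus with a different estimator that combines many quantiles. Fast nonparametric rates under irregular errors are known from \cite{JMR}, and $L^\infty$ fitting was applied to inverse problems with uniform noise in \cite{Clason}.

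Our results go beyond these in two ways. First, we determine the performance of the power losses themselves, with no logarithmic slack, including a lower bound that holds for all $(p,\lambda)$ simultaneously. Second, we adapt to the noise law at constant cost in an infinite-dimensional ill-posed problem, with the error measured in the norm of $B$. To our knowledge both are new. The minimax rate in Theorem \ref{thm3} serves as a benchmark, and its proof follows established lines \cite{BB,Tsy}.

Section \ref{sec2} fixes the model and the assumptions, and Section \ref{sec3} states the results. They are proved in Section \ref{sec4}. Section \ref{sec5} works out two examples.

\section{Problem setting}\label{sec2}

Let $X$ be a compact metric space, $B$ a real Banach space and $A:B\to C(X)$ a bounded linear operator. The range of $A$ plays the part of the reproducing kernel Banach space in \cite{JR}, but we shall not need the kernel. The data $z=\{(x_i,y_i)\}_{i=1}^m$ are independent copies of a pair $(x,y)\sim\rho$ with
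\[y=(A\ur)(x)+\xi,\qquad x\sim\rho_X ,\]
where $\xi$ is independent of $x$ and has an even log-concave density $\varphi$. By symmetry and convexity, $\ur$ minimizes $\int|y-(Au)(x)|^p\,d\rho$ for every $p>1$.

Write $R(u)=\n u^q/q$ and $\mathcal E_z^p(u)=\frac1m\sum_i|y_i-(Au)(x_i)|^p$, and let $\n\cdot_1$ be the norm of $L^1(\rho_X)$. For large $p$ it is convenient to parametrize \eqref{tik} in the manner of the square-root lasso \cite{BCW}:
\[v_z^{p,\mu}=\arg\min_{u\in B}\big(\mathcal E_z^p(u)^{1/p}+\mu R(u)\big),\qquad \mu>0 .\]
On a uniformly convex space both minimizers exist and are unique. If $\mathcal E_z^p(v_z^{p,\mu})>0$, the optimality conditions give
\begin{equation}\label{conv}
v_z^{p,\mu}=u_z^{p,\lambda}\qquad\text{for}\qquad\lambda=\mu p\,\mathcal E_z^p(v_z^{p,\mu})^{1-1/p}.
\end{equation}

\subsection{Definitions and basic results}

\begin{dfn}
For $q\ge2$, the space $B$ is $q$-uniformly convex if there is $c_q>0$ such that $R(u)-R(v)\ge\langle j,u-v\rangle+c_q\n{u-v}^q$ for all $u,v\in B$ and $j\in\partial R(v)$.
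\end{dfn}

\begin{dfn}\label{moduli}
Let $S(t)=\Pb(|\xi|>t)$. The tail modulus and the Hellinger function of the noise are
\[\Lambda(\e)=\sup_{t\ge0}\Big(\sqrt{S(t)}-\sqrt{S(t+\e)}\Big)^2,\qquad
H(\e)=1-\int\sqrt{\varphi(t)\varphi(t+\e)}\,dt .\]
\end{dfn}

Let $f=2\varphi$ be the density of $|\xi|$, and let $h=f/S$ be its hazard rate on the interval $\{S>0\}$. The function $f$ is nonincreasing. By Pr\'ekopa's theorem, $S$, $t\mapsto\Pb(\xi>t)$ and $1-H$ are log-concave. Hence $h$ is continuous and nondecreasing, and $t\,h(t)$ increases from $0$ to $\infty$. Both $\Lambda$ and $H$ are continuous, nondecreasing and positive on $(0,\infty)$.

\subsection{Assumptions}

\begin{enumerate}
\item[(H1)] $B$ is $q$-uniformly convex and $\n{Au}_\infty\le c_A\n u$. For some $s\in(0,2)$ and all $r>0$, the image under $A$ of the unit ball is covered by $\exp(c_sr^{-s})$ balls of radius $r$ in $C(X)$.
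\item[(H2)] For some $\nu\in(0,1]$ and $c_1,c_2>0$,
\[c_1\n{u-\ur}^q\le R(u)-R(\ur)+c_2\n{A(u-\ur)}_1^{\nu}\qquad\text{for all }u\in B.\]
\item[(H3)] The even log-concave density $\varphi$ satisfies $1/D\le f(0)\le D$.
\end{enumerate}

The approximation condition of \cite{JR} refers to one value of $p$, so we replace it by (H2). This is a variational source condition \cite{HKPS} that involves neither $p$ nor the noise. It holds with $\nu=1$ and $c_1=c_q$ if some subgradient of $R$ at $\ur$ has the form $u\mapsto\int\omega\,Au\,d\rho_X$ with $\omega$ bounded. Taking $u=0$ in (H2) gives $\n\ur\le R_0:=(c_2c_A^\nu/c_1)^{1/(q-\nu)}$.

Assumption (H3) only fixes the scale of the noise. Together with the monotonicity of $f$ and $h$ it gives
\begin{equation}\label{basic}
1-Dt\le S(t)\le e^{-t/D},\qquad S(t)\ge e^{-th(t)},\qquad t\,h(t)\ge\tfrac12\ \Rightarrow\ t\ge\tfrac1{3D}.
\end{equation}

We call $q,c_q,c_A,s,c_s,\nu,c_1,c_2,D$ the \emph{structural constants}. The positive constants $c,C$, and those implicit in $\asymp$, depend only on them unless a subscript says otherwise. \emph{With high probability} means with probability at least $1-Cm^{-c}$, so we may always assume that $m$ is large. Put
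\[\kappa=\nu/q,\qquad\gamma=s(1-\kappa),\]
and define $\e_m$ and $\e_m^*$ as the unique solutions of
\begin{equation}\label{crit}
m\,\Lambda(\e_m)=\e_m^{-\gamma},\qquad m\,H(\e_m^*)=(\e_m^*)^{-\gamma}.
\end{equation}

\noindent\textbf{Example (the diagonal model).} Let $X=\mathbb N\cup\{\infty\}$ and $B=\ell^q$. Set $(Au)(i)=\tau_iu_i$ with $\tau_i=i^{1/q-1/s}$, and $(Au)(\infty)=0$. The $n$-th entropy number of this operator is of order $n^{-1/s}$ \cite{Carl}, so (H1) holds. Our lower bounds are proved in this model, for any $\nu\in(0,1]$, $c_1\le c_q/2$ and $c_2>0$.

\section{Main Results}\label{sec3}

The first theorem says what tuning the exponent achieves.

\begin{theorem}\label{thm1}
Assume (H1)--(H3). There is a rule $z\mapsto(\hat p,\hat\lambda)$, which uses $A$ and the structural constants but neither $\varphi$ nor $\rho_X$, such that with high probability
\[\n{u_z^{\hat p,\hat\lambda}-\ur}\le C\,\e_m^{\kappa}.\]
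For each fixed $p\ge2$, a suitable $\lambda$ gives the bound $C_p\,m^{-\kappa/(2+\gamma)}$ with high probability.
\end{theorem}

Neither bound can be improved, even by choosing the parameters with knowledge of $\ur$.

\begin{theorem}\label{thm2}
In the diagonal model, for every $\varphi$ satisfying (H3) and every $m$, there is a pair $(\rho_X,\ur)$ satisfying (H2) such that with high probability
\[\inf_{p>1,\ \lambda>0}\n{u_z^{p,\lambda}-\ur}\ge c\,\e_m^\kappa .\]
For each fixed $P\ge2$ there is also such a pair for which, with high probability, the infimum over $1<p\le P$ and $\lambda>0$ is at least $c_P\,m^{-\kappa/(2+\gamma)}$.
\end{theorem}

In the statements about fixed $p$ or $P$, the constants in the probability may depend on them as well. Next we allow all estimators.

\begin{theorem}\label{thm3}
Assume (H1)--(H3). There is an estimator $\hat u$, depending on $\varphi$ but not on $\rho_X$, with $\n{\hat u-\ur}\le C(\e_m^*)^\kappa$ with high probability. In the diagonal model, for large $m$, every estimator has error at least $c(\e_m^*)^\kappa$ with probability at least $c$ for some pair $(\rho_X,\ur)$ satisfying (H2).
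\end{theorem}

\begin{cor}\label{cor}
\begin{enumerate}
\item[(i)] For every noise law satisfying (H3) and large $m$,
\[c\,\e_m^*\le\e_m\le C(\log m)^{1/(2+\gamma)}\e_m^*.\]
\item[(ii)] For a fixed law, $\e_m=o(m^{-1/(2+\gamma)})$ if and only if $\sqrt S$ is not Lipschitz.
\item[(iii)] Let $S(t)=(1-t)_+^\alpha$ with $\alpha$ fixed. If $1\le\alpha<2$, then $\e_m$ and $\e_m^*$ are both of order $m^{-1/(\alpha+\gamma)}$. If $\alpha=2$, then $\e_m\asymp m^{-1/(2+\gamma)}$ and $\e_m^*\asymp(m\log m)^{-1/(2+\gamma)}$.
\end{enumerate}
\end{cor}

Thus a growing exponent improves the order of convergence exactly when $\sqrt S$ is not Lipschitz. For uniform noise ($\alpha=1$) it turns $m^{-\kappa/(2+\gamma)}$ into the minimax rate $m^{-\kappa/(1+\gamma)}$. The tuned scheme always comes within a factor $(\log m)^{\kappa/(2+\gamma)}$ of the minimax rate, and for triangular noise ($\alpha=2$) it loses this whole factor.

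\section{Proofs}\label{sec4}

Lemma \ref{tools} records the known inequalities that we use, and Lemma \ref{mod} compares $\Lambda$, $H$ and $h$. Lemmas \ref{exist} and \ref{mom} match an exponent with a layer of the noise. Lemma \ref{key} bounds the error for such an exponent and leads to Theorem \ref{thm1}. Lemmas \ref{test}--\ref{sites} lead to Theorem \ref{thm2}. We finish with Theorem \ref{thm3} and the corollary.

\begin{lemma}\label{tools}
\begin{enumerate}
\item[(a)] (Chernoff's bound.) A sum of independent $[0,1]$-valued variables with total mean $M$ is at most $M/2$ with probability at most $e^{-M/8}$.
\item[(b)] (\cite[Lemma 3.4.2]{VW}, \cite[Chapter 11]{BLM}.) Let $\mathcal V$ be a separable class of centered functions, bounded by $1$, with $L^2(\rho)$ norms at most $\sigma_0\le\sigma$. Let $\mathcal N_{[\,]}(t)$ be its $L^2(\rho)$ bracketing number, $I=\int_0^\sigma\sqrt{1+\log\mathcal N_{[\,]}(t)}\,dt$ and $Z=\sup_{V\in\mathcal V}|\sum_iV(x_i,y_i)|$. Then
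\[\E Z\le C(\sqrt m\,I+I^2/\sigma^2),\qquad \operatorname{Var}Z\le C(\E Z+m\sigma_0^2).\]
\item[(c)] (\cite[Theorem 5.1]{BBL}.) If $\widehat G$ is the empirical version, from $m$ samples, of a tail function $G$, then $\Pb\big(\sup_t|\widehat G(t)^{1/2}-G(t)^{1/2}|>\eta\big)\le Cm\,e^{-m\eta^2/4}$.
\item[(d)] (\cite[Proposition 3]{BB}.) Let $g_0,g_1$ be densities at squared Hellinger distances $H_0,H_1$ from $\rho$. Put $\Psi=(\sqrt{g_1}-\sqrt{g_0})/(\sqrt{g_1}+\sqrt{g_0})$, with $0/0=0$. Then $\E\Psi\le4H_0-\frac38H_1$ and $\E\Psi^2\le3\sqrt2(H_0+H_1)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{mod}
\begin{enumerate}
\item[(a)] $\sqrt\Lambda$ is subadditive, so $\Lambda(t)\le4(t/\e)^2\Lambda(\e)$ for $t\ge\e$. Also $c\min\{\e,1\}^2\le\Lambda(\e)\le D\e$. Hence $cm^{-1/(1+\gamma)}\le\e_m\le Cm^{-1/(2+\gamma)}\le Cm^{-1/4}$.
\item[(b)] With $\tilde\Lambda(\e)=\sup_tS(t)\min\{\e h(t),1\}^2$, we have $\frac19\tilde\Lambda\le\Lambda\le\frac94\tilde\Lambda$.
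\item[(c)] For $0<\e\le\e'\le\frac12$,
\[\tfrac14\Lambda(\e)\le H(\e)\le C\Lambda(\e')\big(1+(\e/\e')^2\log(1/\e')\big).\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\sqrt\Lambda$ is the modulus of continuity of $\sqrt S$. For the lower bound take $t=0$ and use \eqref{basic}. For the upper bound use $(\sqrt{S(t)}-\sqrt{S(t+\e)})^2\le S(t)-S(t+\e)$.

(b) The lower bound follows from $S(t+\e)\le S(t)e^{-\e h(t)}$. Where $\e h<1$ we have $|(\sqrt S)'|=\frac12h\sqrt S\le\tilde\Lambda^{1/2}/(2\e)$. From the first point at which $\e h\ge1$ onwards, $S\le\tilde\Lambda$. So $\sqrt S$ drops by at most $\frac32\tilde\Lambda^{1/2}$ on an interval of length $\e$.

(c) The laws of $\xi$ and $\xi+\e$ give the half-line $(t+\e,\infty)$ the masses $S(t+\e)/2$ and $S(t)/2$. This proves the lower bound. Since $h$ increases and $f$ decreases, $S(t+\e)/S(t)\le f(t+\e)/f(t)\le1$, and therefore
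\begin{equation}\label{ratio}
\big(\sqrt{f(t)}-\sqrt{f(t+\e)}\big)^2\le f(t)\Big(1-\sqrt{S(t+\e)/S(t)}\Big)^2 .
\end{equation}
By symmetry, $2H(\e)$ is at most the integral of the left side over $t\ge0$, plus $\e(\sqrt{f(0)}-\sqrt{f(\e)})^2$. The last term is at most $D\Lambda(\e)$ by \eqref{ratio}. The region $\{S<4\Lambda(\e')\}$ contributes at most $4\Lambda(\e')$ to the integral.

Elsewhere $\delta:=\sqrt{\Lambda(\e')/S(t)}\le\frac12$, so $\sqrt{S(t+\e')/S(t)}\ge1-\delta\ge e^{-2\delta}$. Log-concavity of $S$ then gives $\sqrt{S(t+\e)/S(t)}\ge1-2\delta\e/\e'$. This region therefore contributes at most
\[4(\e/\e')^2\Lambda(\e')\int_{\{S\ge4\Lambda(\e')\}}\frac fS\,dt\le4(\e/\e')^2\Lambda(\e')\log\frac1{\Lambda(\e')}.\]
Part (a) finishes the proof.
\end{proof}

From now on $K=4+4/\gamma$. To a level $a>0$ with $S(a)>0$ and an exponent $p\ge2$ we attach
\[w=a/p,\qquad\pi=S(a),\qquad\ell(t)=|t/a|^p .\]
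We say that $(a,p)$ is \emph{$L$-regular} if $w\,h(a)\ge K$ and $\Lambda(w)\le L\pi$. For such a pair the loss $\ell$ will behave as if there were $m\pi$ observations with noise of size $w$.

\begin{lemma}\label{exist}
There is a structural $L_0$ such that for each $\e\le1/(6D)$ some $L_0$-regular pair has $w\ge\e$ and $\pi(\e/w)^2\ge c\Lambda(\e)$. Its exponent can be taken to be a power of two with $p\le C\e^{-1}\log(1/\e)$.
\end{lemma}

\begin{proof}
Let $a_0$ solve $a_0h(a_0)=2K$. By \eqref{basic} and $h\ge1/D$,
\begin{equation}\label{a0}
1/(3D)\le a_0\le2KD,\qquad S(a_0)\ge e^{-2K}.
\end{equation}
Choose $t$ attaining at least half of the supremum $\tilde\Lambda(\e)$ and put $a=\max\{t,a_0\}$. As $h$ is nondecreasing, $S(a)\min\{\e h(a),1\}^2\ge c\Lambda(\e)$. The number $\min\{ah(a)/K,a/\e\}$ is at least $2$; let $p$ be the largest power of two not exceeding it. Then $wh(a)\ge K$, $w\ge\e$ and $\e/w\ge\frac12\min\{\e h(a)/K,1\}$. Hence $\pi(\e/w)^2\ge c\Lambda(\e)$, and $\Lambda(w)\le4(w/\e)^2\Lambda(\e)\le L_0\pi$. Finally $\pi\ge c\e^2$, so $a\le C\log(1/\e)$ by \eqref{basic}.
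\end{proof}

\begin{lemma}\label{mom}
If $(a,p)$ is $L$-regular, then $a\ge1/(3D)$, $w\le C_L$ and $\pi^{1/p}\ge c_L$. Moreover
\[\E\big[|\xi/a|^{p-1};|\xi|\le a\big]\le C_L\pi,\qquad\Pb(\ell(\xi)>t)\le\pi t^{-K}\quad(t\ge1).\]
In particular, $\pi\le\E\ell(\xi)\le C_L\pi$ and $\E\ell(\xi)^2\le C_L\pi$.
\end{lemma}

\begin{proof}
The bound on $a$ follows from \eqref{basic}. We have $c\min\{w,1\}^2/L\le\pi\le e^{-w/D}$. This bounds $w$ and gives $\pi\ge c_Lp^{-2}$. By subadditivity, $S((a-jw)_+)\le\pi(1+j\sqrt L)^2$ for $j\in\mathbb N$. For $|\xi|\le a$ we have $|\xi/a|^{p-1}\le e^{-(a-|\xi|)/(2w)}$, so summing over layers of width $w$ proves the first displayed bound. For the second, $h(t)\ge Kp/t$ when $t\ge a$, whence $S(t)\le\pi(a/t)^{Kp}$.
\end{proof}

The point of the next lemma is that its constants do not depend on $p$.

\begin{lemma}\label{key}
For each $L$ there is $\eta_L>0$, and for each $\theta\in(0,\eta_L]$ there is $C_*=C_*(L,\theta)\ge1$, with the following property. Let $(a,p)$ be $L$-regular, and suppose that
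\[\e\le\min\{w,m^{-1/5}\},\qquad m\pi(\e/w)^2\ge C_*\e^{-\gamma},\qquad\theta\le\mu w\e^{\nu-2}\le\eta_L .\]
Then with high probability (with constants depending on $L,\theta$), $v=v_z^{p,\mu}$ satisfies
\[\n{v-\ur}\le b:=(3c_2/c_1)^{1/q}\e^\kappa,\qquad0<\frac1m\sum_i\ell\big(y_i-(Av)(x_i)\big)\le C_L\pi .\]
\end{lemma}

\begin{proof}
Put $r=\e/w\le1$, $M=m\pi r^2$ and $N=\e^{-\gamma}$. Then $M\ge C_*N\ge m^{\gamma/5}$ and $(b/\e)^s=CN$. Let $\Phi(t)=t^2/4$ on $[0,2]$ and $\Phi(t)=t-1$ for $t\ge2$. The function $\Phi$ is convex, and $\sqrt\Phi$ is concave and hence subadditive. Consider the closed convex neighbourhood of $0$
\[\mathcal K=\Big\{\Delta\in B:\ \n\Delta\le b,\ \int\Phi(|A\Delta|/w)\,d\rho_X\le r^2/4\Big\},\]
and let $\mathcal K'$ be the part of $\mathcal K$ on which the second constraint is an equality. For $\Delta\in\mathcal K$, Jensen's inequality gives $\n{A\Delta}_1\le\e$. Also $\n{A\Delta}_\infty\le c_Ab\le a$ for large $m$.

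\emph{Step 1: a pointwise bound.} Let $[t]$ denote $t$ clipped to $[-1,1]$, and set
\[V(\xi,d)=\ell(\xi)\Big[\frac{pd}\xi\Big],\qquad
G(\xi,d)=\mathbf 1_{\{\xi d<0\}}\min\Big\{1,\frac{(|\xi|+|d|-\max\{|\xi|,a\})_+^2}{4w^2}\Big\}.\]
We claim that for $\xi\ne0$
\begin{equation}\label{pointwise}
\ell(\xi-d)-\ell(\xi)+V(\xi,d)\ge G(\xi,d).
\end{equation}
The left side is nonnegative, since $|1-t|^p\ge(1-pt)_+\ge1-[pt]$. If $\xi d<0$, it is at least $\ell(|\xi|+|d|)-\ell(|\xi|)-\ell'(|\xi|)|d|$. Now \eqref{pointwise} follows from Taylor's formula, because $\ell''\ge0$ everywhere and $\ell''\ge1/(2w^2)$ on $[a,\infty)$.

The event $|\xi|>a$ contributes $\frac\pi2\min\{1,d^2/(4w^2)\}$ to $\E G(\xi,d)$. If $2w<|d|\le a$, the event $a-|d|+2w\le|\xi|\le a$ contributes at least $\frac12f(a)(|d|-2w)$, and $f(a)=\pi h(a)\ge\pi/w$. Therefore
\begin{equation}\label{meanG}
\E G(\xi,d)\ge\tfrac\pi2\,\Phi(|d|/w)\qquad(|d|\le a).
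\end{equation}

\emph{Step 2: the terms $G$.} Take an $\e/8$-net of $A\mathcal K$ in $C(X)$ with at most $e^{CN}$ elements, and replace each element $g'$ by $\tilde g=\sgn(g')(|g'|-\e/8)_+$. For every $g\in A\mathcal K'$, some $\tilde g$ lies pointwise between $0$ and $g$ and satisfies $|g|\le|\tilde g|+\e/4$. Then $G(\xi,g(x))\ge G(\xi,\tilde g(x))$. Subadditivity and Minkowski's inequality give $\int\Phi(|\tilde g|/w)\,d\rho_X\ge(r/2-r/8)^2\ge r^2/8$. By \eqref{meanG}, $\sum_iG(\xi_i,\tilde g(x_i))$ has mean at least $M/16$. Lemma \ref{tools}(a) shows that
\begin{equation}\label{Gsum}
\inf_{\Delta\in\mathcal K'}\sum_iG\big(\xi_i,(A\Delta)(x_i)\big)\ge M/32
\end{equation}
outside an event of probability $e^{CN-M/128}$. This is at most $e^{-M/256}$ if $C_*$ is large.

\emph{Step 3: the terms $V$.} The function $V$ is odd in $\xi$. With $F=\max\{|\xi/a|^{p-1},|\xi/a|^p\}$, it satisfies
\[|V(\xi,d)|\le F\min\{|d|/w,1\},\qquad|V(\xi,d)-V(\xi,d')|\le F|d-d'|/w .\]
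Let $E_0=\{\ell(\xi)\le1\}$ and $E_j=\{2^{j-1}<\ell(\xi)\le2^j\}$ for $j\ge1$. The function $2^{-j}F\mathbf 1_{E_j}$ is at most $1$, and by Lemma \ref{mom} its second moment is at most $\pi_j:=C_L\pi2^{-Kj}$.

Consider the centered functions $2^{-j}\mathbf 1_{E_j}V(\xi,(A\Delta)(x))$ for $\Delta\in\mathcal K$, and let $Z_j$ be the corresponding supremum in Lemma \ref{tools}(b). Since $\min\{t,1\}^2\le4\Phi(t)$, their $L^2$ norms are at most $\sigma_0=r\sqrt{\pi_j}$. By (H1) and the Lipschitz bound, $\log\mathcal N_{[\,]}(t)\le CN(\sigma_0/t)^s$. Choose $\sigma=2^{2j/s}\sigma_0$. Since $s<2$, we get $I\le C\sigma(1+2^{-j}\sqrt N)$. Since $K\ge4+4/s$, we have $\sqrt m\,\sigma\le C_L4^{-j}\sqrt M$. Using $1\le N\le M$, we obtain
\[\E Z_j\le C_L\big(4^{-j}\sqrt{MN}+1\big),\qquad\operatorname{Var}Z_j\le C_L\big(4^{-j}M+1\big).\]

Let $J$ be the largest integer with $2^J\le\sqrt M$. The sum $\sum_{j\le J}2^jZ_j$ has mean at most $C_L\sqrt{MN}$ and standard deviation at most $C_L(J+1)\sqrt M$. Further, $m\pi=M/r^2\le C_LM^{1+2/\gamma}$. So the probability that some $\ell(\xi_i)$ exceeds $2^J$ is at most $m\pi2^{-KJ}\le C_L/M$. By Chebyshev's inequality, with high probability
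\begin{equation}\label{Vsum}
\sup_{\Delta\in\mathcal K}\Big|\sum_iV\big(\xi_i,(A\Delta)(x_i)\big)\Big|\le C_L\sqrt{MN}+M^{3/4}\le\zeta M .
\end{equation}
Here $\zeta\le1/64$ can be made as small as we wish by enlarging $C_*$.

\emph{Step 4: localization by convexity.} By Lemma \ref{mom} and Chebyshev's inequality, $T=\sum_i\ell(\xi_i)$ lies in $[m\pi/2,C_Lm\pi]$ with high probability. Then $\mathcal E_z^p(\ur)^{1/p}=a(T/m)^{1/p}$ lies in $[c_La,C_La]$. Write
\[\mathcal E_z^p(\ur+\Delta)=(1+Y(\Delta))\,\mathcal E_z^p(\ur).\]
By \eqref{pointwise}, \eqref{Gsum} and \eqref{Vsum}, we have $Y\ge-2\zeta r^2$ on $\mathcal K$ and $Y\ge c_Lr^2$ on $\mathcal K'$. We now use $(1+Y)^{1/p}-1\ge p^{-1}\log(1+Y)$ and $ar^2/p=\e^2/w$. On passing from $\ur$ to $\ur+\Delta$, the misfit $(\mathcal E_z^p)^{1/p}$ changes by at least $-C_L\zeta\e^2/w$ on $\mathcal K$, and by at least $c_L'\e^2/w$ on $\mathcal K'$. By (H2), the penalty changes by at least $\mu(c_1\n\Delta^q-c_2\e^\nu)$ on $\mathcal K$.

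Put $\eta_L=c_L'/(2c_2)$. The total change is then positive on $\mathcal K'$. At points of $\mathcal K$ with $\n\Delta=b$ it is at least $(2c_2\theta-C_L\zeta)\e^2/w$, which is positive for small $\zeta$. Thus the convex objective exceeds its value at $\ur$ on the whole boundary of $\ur+\mathcal K$, and so $v-\ur\in\mathcal K$.

Finally, $Y>-1$ gives $\mathcal E_z^p(v)>0$. Minimality and (H2) give
\[\mathcal E_z^p(v)^{1/p}\le\mathcal E_z^p(\ur)^{1/p}+c_2\eta_L\,a/p\le(1+C_L/p)\,\mathcal E_z^p(\ur)^{1/p}.\]
Taking $p$-th powers completes the proof.
\end{proof}

To select the exponent from the data, we look for a sharp drop in the tail of held-out residuals. The error of a fit can blur such a drop, but it cannot create one.

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
For fixed $p$, let $a$ solve $ah(a)=Kp$. By \eqref{basic} and $\Lambda\le1$, the pair $(a,p)$ is $e^{Kp}$-regular. Lemma \ref{key} with $\e=C_pm^{-1/(2+\gamma)}$ and \eqref{conv} prove the second assertion.

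The rule for the first assertion has three structural constants, $\Gamma\ge1$, $c_3$ and $c_4$, which are fixed below.
\begin{enumerate}
\item From the first $\lfloor m/2\rfloor$ observations compute $v^{p,\mu}$ for all powers of two $p\in[2,m]$ and $\mu\in[m^{-3},m]$. Those of norm at most $R_0+1$ are the \emph{candidates}. For a candidate $v$, let $\widehat S_v(t)$ be the fraction of the remaining observations with $|y_i-(Av)(x_i)|>t$.
\item For powers of two $\e\in[m^{-1},m^{-1/5}]$ and $\omega\ge\e$, put $\Pi=\Gamma\e^{-\gamma}(\omega/\e)^2/m$. For $t\ge0$, call $(\e,\omega,t)$ \emph{certified} if some candidate has $\widehat S_v(t)\ge\Pi$ and $\widehat S_v(t+\omega)\le\Pi/9$. Select a certified triple with the least $\e$.
\item Let $\hat p$ be the largest power of two not exceeding $\max\{2,c_3(1+t)/(4K\omega)\}$, and let $\hat\mu=c_4\e^{2-\nu}/\min\{\omega,1\}$. Compute $v_z^{\hat p,\hat\mu}$ from all the data and define $\hat\lambda$ by \eqref{conv}.
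\end{enumerate}
If a step is undefined, return $(2,1)$.

Let $S_v(t)=\Pb(|y-(Av)(x)|>t)$ for a fresh pair $(x,y)$. There are $O(\log^2m)$ candidates, and $m\Pi\ge m^{\gamma/5}$. By Lemma \ref{tools}(c), with high probability
\begin{equation}\label{dev}
\big|\widehat S_v(t)^{1/2}-S_v(t)^{1/2}\big|\le0.01\,\Pi^{1/2}\qquad\text{for all candidates }v\text{ and all }t,\e,\omega .
\end{equation}

\emph{Step 1: a small $\e$ is certified.} Let $\e_\circ$ be the least power of two with $m\Lambda(\e_\circ)\e_\circ^\gamma\ge C_2\Gamma$, where $C_2$ is a large constant independent of $\Gamma$. By monotonicity and subadditivity,
\begin{equation}\label{ecirc}
\e_m\le\e_\circ\le2(C_2\Gamma)^{1/\gamma}\e_m,\qquad m\Lambda(\e_\circ)\e_\circ^\gamma\le16C_2\Gamma .
\end{equation}
Take the pair $(a,p)$ of Lemma \ref{exist} for $\e_\circ$. Apply Lemma \ref{key} to the first half of the data, with $\theta=\eta_{L_0}/2$ and with $\mu$ a power of two. This is allowed when $C_2$ is large, and $(p,\mu)$ lies in the grid when $m$ is large. With high probability we get a candidate $v$ with $\n{v-\ur}\le b$ whose average loss $\ell$ on the first half is at most $C_0\pi$, where $C_0=C_{L_0}$.

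Put $\vartheta=201C_0$. Since $\ell(a+\vartheta w)\ge\vartheta$, the fraction of first-half residuals exceeding $a+\vartheta w$ in modulus is below $\pi/200$. Take an $\e_\circ$-net of $\{A\Delta:\n\Delta\le b\}$ with at most $\exp(C\e_\circ^{-\gamma})$ elements, and note that $m\pi\ge cC_2\e_\circ^{-\gamma}$. By Lemma \ref{tools}(a), the following holds with high probability for all $g'$ in the net: if the event $|\xi-g'(x)|>a+(\vartheta+1)w$ has probability at least $\pi/100$, then its first-half frequency is at least $\pi/200$. Applying this to the element nearest to $A(v-\ur)$, and using $\e_\circ\le w$, we get
\[S_v\big(a+(\vartheta+2)w\big)\le\pi/100 .\]
On the other hand $S_v(a)\ge S(a)=\pi$, because $\varphi$ is even and unimodal.

For the least power of two $\omega\ge(\vartheta+2)w$ we have $\Pi\le\Lambda(\e_\circ)(\omega/\e_\circ)^2/C_2\le\pi/2$, if $C_2$ is large. Double $\omega$ until $\pi/8<\Pi\le\pi/2$. Then $S_v(a)\ge2\Pi$ and $S_v(a+\omega)\le0.08\,\Pi$. By \eqref{dev}, $(\e_\circ,\omega,a)$ is certified. Hence the selected triple $(\e,\omega,t)$ has $\e\le\e_\circ$.

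\emph{Step 2: a certified drop is real.} Let $v$ certify the selected triple. Then $\Pi\le1$, and by \eqref{dev}
\begin{equation}\label{cert}
S_v(t)\ge0.98\,\Pi,\qquad S_v(t+\omega)\le0.12\,\Pi .
\end{equation}
Now define $a$ by $S(a)=\Pi/4$. The function $g=A(v-\ur)$ is bounded by $C_1=c_A(2R_0+1)$, so \eqref{cert} gives $t-C_1\le a\le t+\omega+C_1$. Also $a\ge3/(4D)$ by \eqref{basic}. We can therefore fix $c_3$ so that $c_3(1+t)\le a$.

We claim that $\omega h(a)\ge\frac14$. Suppose not, and let $Q(t')=\Pb(\xi>t')$. The hazard rate of $\xi$ is at most $h(a)$ on $(-\infty,a]$. Hence
\[Q(t'+\omega)\ge e^{-1/4}Q(t')-Q(a)\qquad\text{for all }t'\in\mathbb R.\]
This is immediate if $t'+\omega\le a$. Otherwise $Q(t')\le Q(a-\omega)\le e^{1/4}Q(a)$, and the right side is not positive. Since $S_v(t)=\E[Q(t+g(x))+Q(t-g(x))]$, we get $S_v(t+\omega)\ge e^{-1/4}S_v(t)-\Pi/4$. This contradicts \eqref{cert}.

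\emph{Step 3: the selected exponent is regular.} If $c_3(1+t)/(4K\omega)\ge2$, then $a\asymp1+t$, and $w=a/\hat p$ satisfies $4K\omega\le w\le C\omega$. Otherwise $\hat p=2$ and $\omega\ge c$; in this case we replace $a$ by the level $a_0$ of \eqref{a0}. In both cases
\[wh(a)\ge K,\qquad\e\le w,\qquad c\min\{\omega,1\}\le w\le C\omega,\qquad S(a)\ge c\,\Pi .\]
It follows that $mS(a)(\e/w)^2\ge c\,\Gamma\e^{-\gamma}$. From $\e\le\e_\circ$ and \eqref{ecirc},
\[\Lambda(w)\le4(w/\e)^2\Lambda(\e)\le CC_2\Pi\le L_1S(a),\]
where $L_1$ does not depend on $\Gamma$. So $(a,\hat p)$ is $L_1$-regular, and $w\asymp\min\{\omega,1\}$ by Lemma \ref{mom}. Choose $c_4$ and $\theta$ so that $\theta\le\hat\mu w\e^{\nu-2}\le\eta_{L_1}$. Last, choose $\Gamma$ so that $c\,\Gamma\ge C_*(L_1,\theta)$.

The tuple $(a,\hat p,\e,\hat\mu)$ now satisfies the hypotheses of Lemma \ref{key}. It belongs to a deterministic set of $O(\log^3m)$ tuples, because $\omega\le\sqrt m$, $\hat p\le a/\e\le m^2$, and there are two possible levels for each $(\e,\omega)$. By a union bound, Lemma \ref{key} holds for the full sample simultaneously for all tuples in this set that satisfy its hypotheses. With \eqref{conv} and \eqref{ecirc} we conclude that $\n{u_z^{\hat p,\hat\lambda}-\ur}\le C\e_\circ^\kappa\le C\e_m^\kappa$.
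\end{proof}

We turn to the lower bounds and work in the diagonal model.

\begin{lemma}\label{test}
There is $c_5>0$ such that the following holds for small $d>0$ and $n=\lfloor c_5d^{-\gamma}\rfloor$. Let $\rho_X$ be uniform on the sites $n+1,\dots,2n$. For $\sigma\in\{0,1\}^n$, let $u^\sigma$ have the coordinates $\sigma_id/\tau_i$ at these sites and $0$ elsewhere. Then $(\rho_X,u^\sigma)$ satisfies (H2). If $|(Au)(i)-\sigma_id|\ge d/2$ at $\delta n$ or more sites, then $\n{u-u^\sigma}\ge c\,\delta^{1/q}d^\kappa$.
\end{lemma}

\begin{proof}
At the sites, $\tau_i\asymp n^{1/q-1/s}$. Hence $(d/\tau_i)^q\asymp b^q/n$, where $b=dn^{1/s}\asymp c_5^{1/s}d^\kappa$. This proves the last claim. The gradient $j$ of $R$ at $u^\sigma$ has the coordinates $(u_i^\sigma)^{q-1}$. Therefore
\[|\langle j,\Delta\rangle|\le Cb^q\n{A\Delta}_1/d,\qquad|\langle j,\Delta\rangle|\le Cb^{q-1}\n\Delta\le\tfrac{c_q}2\n\Delta^q+Cb^q .\]
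As $\min\{t,1\}\le t^\nu$, we get $|\langle j,\Delta\rangle|\le\frac{c_q}2\n\Delta^q+Cc_5^{q/s}\n{A\Delta}_1^\nu$. For small $c_5$, uniform convexity now gives (H2).
\end{proof}

The next lemma is the precise sense in which a power loss uses only one layer of the noise. Write $\psi_p(t)=|t|^{p-1}\sgn t$.

\begin{lemma}\label{one}
Let $p>1$, $d>0$ and $k\ge2048$. Define $t_0$ by $t_0h(t_0)=\frac12\max\{p-1,1\}$, and put $h_0=h(t_0)$ and $k_0=kS(t_0)$. There are absolute constants $c_0\in(0,1)$ and $c>0$ such that
\begin{equation}\label{wrong}
\Pb\Big(\sum_{l=1}^k\psi_p(\xi_l+d)\le0\Big)\ge c
\end{equation}
in each of the following cases:
\[\text{(i) }\ k_0\ge1\ \text{ and }\ k_0(dh_0)^2\le c_0;\qquad\qquad\text{(ii) }\ k_0<1\ \text{ and }\ k\Lambda(d)\le1.\]
In particular, \eqref{wrong} holds for every $p>1$ if $k\Lambda(d)\le c_0/9$.
\end{lemma}

\begin{proof}
The last assertion follows from the two cases and Lemma \ref{mod}(b). Write $\psi=\psi_p$.

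(i) We have $\psi(\xi_l+d)=\sgn(\xi_l)O_l+W_l$, where $O_l=O(|\xi_l|)$, $W_l=W(|\xi_l|)$ and
\[O(t)=\tfrac12\big(\psi(t+d)+\psi(t-d)\big),\qquad W(t)=\tfrac12\big(\psi(t+d)-\psi(t-d)\big)\ge0.\]
The number $\max\{p-1,1\}\,d/t_0=2dh_0\le2\sqrt{c_0}$ is small. So for $t>t_0$
\begin{equation}\label{above}
W(t)\le Cdh_0\,O(t),\qquad O(t)\ge\psi(t_0)/2 .
\end{equation}
For $t\le t_0$ we have $f(t)\le h_0S(t_0)e^{h_0(t_0-t)}$. Let $t_j=t_0-j/h_0$ for those integers $j\ge0$ that make it positive; if $p<2$, only $j=0$ occurs. Since $\psi$ is odd and increasing,
\[\int_0^{t_j}W(t)\,dt\le d\,\psi(t_j+d)\le d\,\psi(t_0)e^{(p-1)(t_j+d-t_0)/t_0}\le Cd\,\psi(t_0)e^{-2j}.\]
Summing over the intervals between these points gives
\begin{equation}\label{below}
\E\big[W(|\xi|);|\xi|\le t_0\big]\le Cdh_0S(t_0)\psi(t_0).
\end{equation}

Let $k'$ be the number of $l$ with $|\xi_l|>t_0$. The Paley--Zygmund inequality gives $\Pb(k'\ge k_0/2)\ge\frac18$. By Markov's inequality and \eqref{below}, with probability at least $\frac1{16}$ we have both $k_0/2\le k'\le32k_0$ and $\sum_{|\xi_l|\le t_0}W_l\le Ck_0dh_0\psi(t_0)$. Put $\Sigma=(\sum_lO_l^2)^{1/2}$. On this event $\Sigma\ge\psi(t_0)\sqrt{k_0/8}$, and \eqref{above} and the Cauchy--Schwarz inequality yield
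\[\sum_lW_l\le Cdh_0\sqrt{k_0}\,\Sigma\le\Sigma/2\]
if $c_0$ is small. Given the moduli $|\xi_l|$, the signs are independent and fair. The Paley--Zygmund inequality gives $\sum_l\sgn(\xi_l)O_l\le-\Sigma/2$ with conditional probability at least $3/32$. This proves \eqref{wrong}.

(ii) Here $p>2$, since otherwise $S(t_0)\ge e^{-1/2}$ and $k_0>1$. Hence $\psi S^2$ is nondecreasing on $(0,t_0]$. The variables $U_l=S(|\xi_l|)$ are uniform on $[0,1]$. Consider the $k$ disjoint events
\[\Big\{\xi_l<0,\quad kU_l<1,\quad\sum_{l'\ne l}(kU_{l'})^{-2}\le\tfrac1{256}\Big\}.\]
All the $kU_{l'}$ exceed $1024$ with probability at least $e^{-2048}$, and given this the sum has mean at most $1/512$. So the union of these events has probability at least $\frac14e^{-2048}$.

Suppose that the $l$-th event occurs. Define $t'$ by $S(t'+d)=1/k$. Then $t'<t_0$ and $t'\le|\xi_l|-d$. From $\Lambda(d)\le1/k$ we get $t'>0$ and $S(t')\le4/k$. For $l'\neq l$ we have $kU_{l'}\ge16$, so the same bound on $\Lambda(d)$ gives $S(|\xi_{l'}|+d)\ge\frac9{16}U_{l'}>4/k$. Thus $|\xi_{l'}|+d<t'$, and the monotonicity of $\psi S^2$ yields
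\[\sum_{l'\ne l}\psi(|\xi_{l'}|+d)\le\psi(t')\sum_{l'\ne l}\Big(\frac{16}{kU_{l'}}\Big)^2\le\psi(t')\le-\psi(\xi_l+d).\]
This proves \eqref{wrong}.
\end{proof}

\begin{lemma}\label{sites}
Let $c'm^{-1/(1+\gamma)}\le d\le m^{-1/5}$ for a fixed $c'>0$. Take $n$, $\rho_X$ and $\ur=u^{(1,\dots,1)}$ from Lemma \ref{test}. Suppose that \eqref{wrong} holds for all integers $k\in[m/(2n),2m/n]$ and all $p$ in an interval $\mathcal I\subset(1,\infty)$. Then with high probability $\n{u_z^{p,\lambda}-\ur}\ge cd^\kappa$ for all $p\in\mathcal I$ and $\lambda>0$.
\end{lemma}

\begin{proof}
Both $n$ and $m/n$ are at least a positive power of $m$. So with high probability each site $i$ is sampled $k_i\in[m/(2n),2m/n]$ times. We condition on such a design.

The functional \eqref{tik} splits over the coordinates. The value $(Au_z^{p,\lambda})(i)$ minimizes
\[t\mapsto\sum_{l:\,x_l=i}|d+\xi_l-t|^p+\frac{m\lambda}q|t/\tau_i|^q .\]
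The derivative at $0$ is $-p\,\Theta_i(p)$, where $\Theta_i(p)=\sum_{l:\,x_l=i}\psi_p(\xi_l+d)$. If $\Theta_i(p)\le0$, the minimizer is at most $0$ for every $\lambda$, and the error at site $i$ is at least $d$.

The indicators $I_i(p)=\mathbf 1_{\{\Theta_i(p)\le0\}}$ are independent across sites and have means at least $c$. Almost surely, $\Theta_i$ is a nonzero sum of $k_i$ real exponentials in $p$, so it has fewer than $k_i$ zeros. The vector $(I_i(p))_i$ therefore takes at most $2m+1$ values as $p$ varies. Symmetrization and the maximal inequality for finitely many Rademacher sums give
\[\E\sup_{p\in\mathcal I}\Big|\sum_i\big(I_i(p)-\E I_i(p)\big)\Big|\le C\sqrt{n\log m}.\]
By Markov's inequality, with high probability $\sum_iI_i(p)\ge cn/2$ for all $p\in\mathcal I$. Lemma \ref{test} finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
Take $d=\delta\e_m$ with a small constant $\delta\le1$. For $k\le2m/n$, \eqref{crit} gives $k\Lambda(d)\le Cmd^\gamma\Lambda(\e_m)=C\delta^\gamma\le c_0/9$. Lemmas \ref{one} and \ref{sites} with $\mathcal I=(1,\infty)$ prove the first assertion.

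For the second, take $d=\delta m^{-1/(2+\gamma)}$. If $p\le P$, then \eqref{basic} gives $S(t_0)\ge e^{-P}$ and $h_0\le CP$. So $k_0\ge1$ for large $m$, and $k_0(dh_0)^2\le CP^2\delta^{2+\gamma}$. For small $\delta=\delta_P$, case (i) of Lemma \ref{one} applies, and we conclude by Lemma \ref{sites}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm3}}]
Write $\e=\e_m^*$ and $N=\e^{-\gamma}=mH(\e)$. From $H\ge\Lambda/4$ we get $\e\le4^{1/\gamma}\e_m$, so $N\ge m^c$.

For the lower bound use Lemma \ref{test} with $d=\e$. If $\sigma$ and $\sigma'$ differ at one site, the two laws of $z$ have Hellinger affinity $(1-H(\e)/n)^m\ge e^{-4/c_5}$. By Assouad's lemma \cite[Theorem 2.12]{Tsy}, for each estimator there is a $\sigma$ under which the expected number of sites with error at least $d/2$ is at least $cn$. This number is then at least $cn/2$ with probability at least $c/2$, and Lemma \ref{test} gives the claim.

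For the upper bound we build a set $\mathcal U$ greedily. At each step, add an element of least norm among those $u$ with $\n u\le R_0$ and $\n{Au-Au'}_\infty\ge\e$ for all $u'$ already chosen. As $B$ is reflexive and $A$ is compact, the minima exist and the process stops. The first chosen $u_0$ with $\n{A(u_0-\ur)}_\infty<\e$ satisfies $R(u_0)\le R(\ur)$. For $v\in\mathcal U$ put
\[t_v=\n{v-\ur}/\e^\kappa,\qquad r_v=\n{A(v-\ur)}_1/\e,\qquad H_v=\int H(|A(v-\ur)|)\,d\rho_X .\]
By (H1), at most $\exp(CNt^s)$ elements have $t_v\le t$.

The number $H_v$ is the squared Hellinger distance between $\rho$ and the density $g_v(x,y)=\varphi(y-(Av)(x))$, and $mH_{u_0}\le N$. Since $1-H$ is log-concave, $H(t)\ge1-e^{-tH(\e)/\e}$ for $t\ge\e$. Also $H(\e)\le D\e$, because $H$ is bounded by the total variation distance. Hence $H(t)\ge ctH(\e)/\e$ for $\e\le t\le2c_AR_0$, and so $mH_v\ge c_6N(r_v-1)$ for some $c_6>0$. Define the antisymmetric statistic
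\[T(u,v)=\sum_i\frac{\sqrt{g_v}-\sqrt{g_u}}{\sqrt{g_v}+\sqrt{g_u}}(x_i,y_i)+\frac{c_6N}{5c_2\e^\nu}\big(R(u)-R(v)\big),\]
and let $\hat u$ minimize $\max_{v\in\mathcal U}T(u,v)$ over $u\in\mathcal U$.

Let $\Psi$ be one term of the sum for $u=u_0$. Lemma \ref{tools}(d) and the bound $e^t\le1+t+t^2$ on $[-1,1]$ give $\E e^{\Psi/30}\le\exp\big((5H_{u_0}-H_v/5)/30\big)$. So the sum exceeds $5N-mH_v/5+30\chi$ with probability at most $e^{-\chi}$. Take $\chi=CN(1+t_v)^s$ and sum over dyadic ranges of $1+t_v$. Then use (H2), $r_v^\nu\le1+r_v$ and $s<q$. With probability at least $1-Ce^{-N}$,
\[T(u_0,v)\le N\big(C(1+t_v)^s-c\,t_v^q\big)\le N\big(C'-c't_v^q\big)\qquad\text{for all }v\in\mathcal U .\]
Consequently $-T(u_0,\hat u)=T(\hat u,u_0)\le\max_vT(u_0,v)\le C'N$. The last display with $v=\hat u$ now gives $t_{\hat u}\le C$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
(i) The first inequality was noted in the preceding proof. If $t=\e_m/\e_m^*\ge1$, then Lemma \ref{mod}(c) and \eqref{crit} give $1\le Ct^{-\gamma}(1+t^{-2}\log m)$. Hence $t\le C(\log m)^{1/(2+\gamma)}$.

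(ii) If $\sqrt S$ is Lipschitz, then $\Lambda(\e)=O(\e^2)$. Otherwise $|(\sqrt S)'|$ is unbounded, and $\Lambda(\e)/\e^2\to\infty$ as $\e\to0$. The claim follows from \eqref{crit}.

(iii) Here $h(t)=\alpha/(1-t)$, so $\Lambda(\e)\asymp\e^\alpha$ by Lemma \ref{mod}(b). Direct integration gives
\[H(\e)\asymp\e^\alpha+\int_0^{1-\e}\big((t+\e)^{(\alpha-1)/2}-t^{(\alpha-1)/2}\big)^2dt .\]
This is of order $\e^\alpha$ for $\alpha<2$ and of order $\e^2\log(1/\e)$ for $\alpha=2$. It remains to solve \eqref{crit}.
\end{proof}

\section{Illustration}\label{sec5}

For noise with a power-type edge we can follow the whole passage from the slow rate to the fast one. The exponent $p$ multiplies the sample size by $p^{2-\alpha}$, and thus by $p$ itself for uniform noise.

\begin{prop}
Let $S(t)=(1-t)_+^\alpha$ with $1\le\alpha\le2$, and let $2\le P\le m^{1/(\alpha+\gamma)}$. Put $\e_{m,P}=(mP^{2-\alpha})^{-1/(2+\gamma)}$. Under (H1) and (H2), with high probability
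\[\inf_{1<p\le P,\ \lambda>0}\n{u_z^{p,\lambda}-\ur}\le C\e_{m,P}^\kappa .\]
In the diagonal model there is a pair $(\rho_X,\ur)$ satisfying (H2) for which, with high probability, the infimum is at least $c\,\e_{m,P}^\kappa$.
\end{prop}

\begin{proof}
For $p\ge2$, the solution of $ah(a)=Kp$ has $w\asymp1/p$ and $\pi\asymp p^{-\alpha}\asymp\Lambda(w)$. So $(a,p)$ is $C$-regular. Apply Lemma \ref{key} with $p=\max\{2,\delta P\}$ and $\e=C(mp^{2-\alpha})^{-1/(2+\gamma)}$. Since $(p\e)^{2+\gamma}=Cp^{\alpha+\gamma}/m$, the condition $\e\le w$ holds if the constant $\delta$ is small.

For the lower bound take $d=\delta\e_{m,P}$, so that $Pd\le\delta$. In Lemma \ref{one} we have $h_0\asymp p$ and $S(t_0)\asymp p^{-\alpha}$. Hence $k_0(dh_0)^2\le Cmd^{2+\gamma}P^{2-\alpha}=C\delta^{2+\gamma}$ for $p\le P$ and $k\le2m/n$. If $k_0<1$, then $k\le CP^\alpha$ and $k\Lambda(d)\le C\delta^\alpha$. For small $\delta$, one of the two cases of Lemma \ref{one} therefore applies to each $p\le P$, and Lemma \ref{sites} gives the claim.
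\end{proof}

Our second example is the operator used in the experiments of \cite{JR}. There $\n u^3=\sum_ii^4|u_i|^3$ and $Au=\sum_iu_i\phi_i$, where the $\phi_i$ are the Legendre polynomials with $|\phi_i|\le1$. The measure $\rho_X$ is uniform on $[-1,1]$, and $\ur$ has finite support.

H\"older's inequality gives $\sum_{i>n}|u_i|\le n^{-2/3}\n u$. So the entropy at radius $r$ is $O(r^{-3/2}\log(1/r))$, and (H1) holds with $q=3$ and any $s\in(3/2,2)$. By orthogonality, the gradient of $R$ at $\ur$ has the form $u\mapsto\int\omega\,Au\,d\rho_X$ with a polynomial $\omega$. Hence (H2) holds with $\nu=1$. Thus $\kappa=1/3$, and $\gamma$ is arbitrarily close to $1$.

For uniform noise we obtain the following guarantees, each up to an arbitrarily small loss in the exponent. They are upper bounds; our lower bounds concern the diagonal model.

\begin{center}
\begin{tabular}{|l|c|}
\hline
Rate of \cite{JR} with $\beta=1/3$ and $s\downarrow3/2$ & $m^{-2/35}$\\
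Theorem \ref{thm1}, fixed $p\ge2$ & $m^{-1/9}$\\
Theorem \ref{thm1}, exponent chosen from the data & $m^{-1/6}$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}

The loss exponent in \eqref{tik} acts as a second regularization parameter. For every symmetric log-concave noise law, bounded exponents give the worst-case rate $m^{-\kappa/(2+\gamma)}$, freely chosen exponents give $\e_m^\kappa$, and unrestricted estimators give $(\e_m^*)^\kappa$. With $\kappa=2r/(2r+1)$ and $s=2/b$, the first rate has the exponent $br/(2br+b+1)$ of \cite{BM}. The second can be polynomially faster, and it is attained without knowing the noise law. The third improves on the second by at most $(\log m)^{\kappa/(2+\gamma)}$, and this bound is sharp.

Our rule adapts to the noise law and to $\rho_X$, but it uses the entropy and source parameters. The lower bounds are worst-case statements, in which $\rho_X$ and $\ur$ may depend on $m$. We have not treated entropy exponents $s\ge2$, noise that depends on $x$, or the weaker version of (H2) with the $L^2$ norm in place of the $L^1$ norm.

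\end{document}
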